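\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ccp}{c_{\mathrm{cp}}}
\newcommand{\cds}{c_{\mathrm{disp}}}
\newcommand{\Scd}{\Sigma_{\mathrm{cd}}}

\title{Coordinate-Free Angular Covariance:\\ Sharp Thresholds for Dispersion
Estimation and Changepoint Detection on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mahalanobis distance is used for linear data because it does not depend on
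the coordinates. Biswas, Banerjee and Laha built a toroidal analogue from their
curved dispersion matrix and based a changepoint test on it. We ask whether any
such matrix or test can be coordinate-free, the linear changes of coordinates
on the $d$-torus being the matrices of $GL_d(\Z)$. Exact invariance is
impossible at every sample size, and we determine how much invariance $n$
observations can provide. A change can be detected in all coordinate systems
with entries up to $L$ if $n^{-1}\log L$ stays below an explicit entropy
constant. Above that constant, no test has worst-case power asymptotically
better than its level. A second constant governs the estimation of dispersion.
One nonparametric procedure attains both constants in every dimension. For a
bivariate density $f$ and almost every shift of its mean direction, however
small, the first constant is $\frac12\int f\log f$. In this case we also find
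the optimal power throughout the critical window.
\end{abstract}

\section{Introduction}

Pairs of angles arise as wind and wave directions in meteorology and as torsion
angles in structural biology. The same pair can be recorded in many ways. One
analyst keeps the wind and wave directions $(\phi,\theta)$, while another keeps
the wind direction and the misalignment, $(\phi,\theta-\phi)$. For linear data
such a choice is harmless: the covariance matrix of $AX$ is $A\Sigma A^\top$,
so both analysts obtain the same Mahalanobis distances. \citet{BBL} introduced
a curved dispersion matrix and a Mahalanobis-type CUSUM test for toroidal data.
It is natural to ask whether these, or any substitutes for them, can share this
property.

Changepoint analysis on the circle runs from \citet{Lom} to the recent work of
\citet{LAL}. The question does not arise there, because the only automorphisms
are $\pm1$. On the torus, \citet{Nod} observed that the wrapped normal maximum
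likelihood estimator is not equivariant under real linear maps of the unwrapped
variable. \citet{MMC} fitted subtori by unimodular changes of coordinates,
noted that their distance depends on the basis, and left the choice of integer
relations to model selection. \citet{Sco} chose toroidal coordinates by lattice
reduction, and \citet{EHM} deformed the torus to avoid overfitting by winding
geodesics. Recovering a single hidden frequency is studied, mainly for its
computational complexity, in cryptography \citep{BV,BRST}. We know of no
earlier result on the number of observations that independence from the
coordinates requires.

\textbf{Our contribution:} We work on the $d$-torus, $d\ge2$, and let $L$ bound
the entries of the change of coordinates.
\begin{enumerate}
\item The curved dispersion matrix has a coordinate-free population version,
but no nonzero sample dispersion matrix is coordinate-free
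(Lemmas~\ref{nogo} and~\ref{pop}).
\item Changepoint detection has a sharp threshold at $\log L=\ccp\,n$, and
dispersion estimation has one at $\log L=\cds\,n$ (Theorems~\ref{thm:cp}
and~\ref{thm:disp}). The constants are given in \eqref{consts}.
\item One procedure attains both thresholds without knowing the densities, the
changepoint or $L$. Its test is valid at every sample size under every i.i.d.\
null hypothesis.
\item For bivariate data and a generic shift, the optimal power has a Gaussian
profile in a window of width $\sqrt n$ (Theorem~\ref{thm:win}).
\item The constant $\ccp$ is the same for all generic shifts, but it can drop
when the shift satisfies an integer relation. A change may be detectable when
no dispersion matrix can be estimated (Section~\ref{sec:ex}).
\end{enumerate}

\textbf{Challenges with changing coordinates:} A union bound over all
frequencies of size $O(L)$ gives only a rate that vanishes with the size of the
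shift. To reach the true rate, we learn the coordinates one integer combination
at a time and test afterwards. The least favourable matrices need not be
typical ones: they may leave some combinations of the angles in plain view and
scramble the rest. The resulting inf--sup formula has the same shape as that of
\citet{LPRZ} for planted subgraphs, with lattices in place of subgraphs. Our
lower bounds use the truncated second moment method of soft covering
\citep{HV}, and the Gaussian window is of the kind found by \citet{Str} in
channel coding. The matrices of $GL_d(\Z)$ do not act like independent
codewords, so both arguments need Fourier analysis and a count of unimodular
matrices.

Section~\ref{sec:geo} provides that count. Section~\ref{sec:cd} treats the
dispersion matrix, and Section~\ref{sec:cp} states the testing problem and the
procedure. The theorems are proved in Section~\ref{sec:th}, the constants are
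evaluated in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Coordinate geometry of the torus}\label{sec:geo}

\subsection{Coordinates and lattices}

Let $\T^d=(\mathbb R/2\pi\Z)^d$. Densities and integrals refer to the uniform
probability measure. Points $y$ are columns and frequencies $a\in\Z^d$ are
rows, so $ay$ is an angle. For $Y\sim f$ put $\varphi_f(a)=\E e^{\ii aY}$. We
write $|\cdot|$ for the largest absolute entry of a vector or matrix, and
\[
\Gamma=GL_d(\Z),\qquad \Gamma_L=\{A\in\Gamma:|A|\le L\}.
\]
The letter $C$ denotes constants that may change from line to line and never
depend on $n$, $L$ or $A$. In asymptotic statements $n$ is large.

An integer $r\times d$ matrix is \emph{primitive} if it consists of the first
$r$ rows of an element of $\Gamma$. A \emph{lattice} will always mean the
integer row span $\Lambda$ of a primitive matrix, or equivalently the
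intersection of $\Z^d$ with a rational subspace. The lattice $\{0\}$ is
allowed. Let $f_\Lambda$ be the average of $f$ over translations by the
subtorus $\Lambda^\perp=\{y:ay=0\text{ for all }a\in\Lambda\}$. It has the
Fourier coefficients of $f$ on $\Lambda$ and no others. If the rows of $M$ form
a basis of $\Lambda$, then $f_\Lambda(y)$ is the density of $MY$ evaluated at
$My$.

\subsection{Counting coordinate systems}

For $0\le s<r\le d$, the number of ways to add $r-s$ rows to $s$ given rows is
governed by the exponent
\begin{equation}\label{nu}
\nu(s,r)=\begin{cases}d(r-s),&r<d,\\ (d-1)(d-s),&r=d.\end{cases}
\end{equation}
\citet{FF} count the extensions of a fixed primitive matrix. We need a bound
that is uniform in that matrix. Let $H(K)$ be the volume of the parallelepiped
spanned by the rows of $K$, with $H=1$ for the empty matrix. Then $H(K)\ge1$
for independent integer rows. Let $h_j(A)$ be the Euclidean distance from row
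$j$ of $A$ to the span of the earlier rows.

\begin{lem}\label{count}
Let $L\ge2$ and $0\le s<d$, and let $K$ be a primitive $s\times d$ matrix.
\begin{enumerate}
\item[(a)] At most $CL^{(d-1)(d-s)}(\log L)^d/H(K)$ matrices $A\in\Gamma_L$
begin with $K$, where $C=C(d)$.
\item[(b)] For $1/L\le\eta\le1$, the number of these with $h_j(A)\le\eta L$ for
some $s<j<d$ is at most $\eta$ times that bound.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v_1,\dots,v_j$ be independent integer vectors with $|v_i|\le L$, span $V$
and volume $H$.

Suppose $j=d-1$. Two last rows that give the same determinant $\pm1$ differ by
an integer combination of $v_1,\dots,v_{d-1}$. The half-open parallelepipeds
spanned by the $v_i$ and based at these rows are disjoint, and they lie in a
$(d-1)$-dimensional ball of radius $CL$. So there are at most $CL^{d-1}/H$ last
rows.

Suppose $j\le d-2$. We claim that, for $1/L\le\eta\le\sqrt d$,
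\begin{equation}\label{shell}
\sum_{\substack{v\in\Z^d,\ |v|\le L\\ 0<\dist(v,V)\le\eta L}}
\frac1{\dist(v,V)}\le C\eta L^{d-1}\log L.
\end{equation}
Nonzero distances are at least $1/H\ge(dL)^{-d}$, so they fall into at most
$C\log L$ ranges $(t/2,t]$ with $t\le\eta L$. Let $S$ be the set of vectors in
one nonempty range, and fix $w\in S$. For each integer $0\le l\le\eta L/t$,
subtract an integer combination of the $v_i$ from $5lw$ to obtain a vector
$w_l$ whose projection on $V$ has length at most $CL$. The sets $S+w_l$ are
disjoint, because their projections on $V^\perp$ lie in balls of radius $t$
whose centres are more than $5t/2$ apart. They all lie in the product of a ball
of radius $CL$ in $V$ and a ball of radius $6\eta L$ in $V^\perp$. Since
$\eta L\ge1$, this product contains at most
$CL^j(\eta L)^{d-j}\le C\eta^2L^d$ integer points. Hence
$\#S\le C\eta tL^{d-1}$, which proves \eqref{shell}.

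The first $d-1$ rows of $A$ have volume $H(K)h_{s+1}(A)\cdots h_{d-1}(A)$. Sum
the bound on the number of last rows over rows $d-1,\dots,s+1$ in turn, using
\eqref{shell} with $\eta=\sqrt d$. This gives (a). For (b), use the given
$\eta$ in row $j$ and add over $j$.
\end{proof}

We also use the theorem of \citet{DRS} that, for $m\ge2$, the number of
matrices in $SL_m(\Z)$ of Euclidean norm at most $L$ is asymptotic to a
positive constant times $L^{m(m-1)}$.

\begin{lem}\label{spread}
Fix a lattice $\Lambda_0$ of rank $s<d$. Let $N$ be a fixed power of $n$, and
let $\log L\asymp n$. There is a set $G\subset\Gamma_L$ with
$\#G\ge L^{\nu(s,d)}/C$ and the following properties.
\begin{enumerate}
\item[(a)] $aA=a$ for all $a\in\Lambda_0$ and $A\in G$.
\item[(b)] If $a_1,\dots,a_t\in\Z^d$ are independent modulo $\Lambda_0$, with
$t\ge1$ and $|a_j|\le N$, then for all $b_1,\dots,b_t$,
\[
\#\{A\in G:a_jA=b_j\text{ for all }j\}\le n^CL^{-\nu(s,s+t)}\,\#G.
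\]
\end{enumerate}
\end{lem}

\begin{proof}
Conjugation by a fixed element of $\Gamma$ changes $L$ and $N$ by constant
factors, so assume that $\Lambda_0$ is spanned by the unit vectors
$e_1,\dots,e_s$. Let $G_0$ consist of the matrices in $\Gamma_L$ that begin
with these rows. With $m=d-s$, the lower left block is arbitrary and the lower
right block lies in $GL_m(\Z)$. Hence
$\#G_0\ge L^{ms+m(m-1)}/C=L^{\nu(s,d)}/C$.

For a tuple $\mathbf a$ as in (b), complete $e_1,\dots,e_s,a_1,\dots,a_t$ by
unit vectors to independent vectors $z_1,\dots,z_d$. For each $j$, take an
integer vector in the span of $z_1,\dots,z_j$ whose coefficient of $z_j$ is
positive and least, and whose other coefficients lie in $[0,1)$. These vectors
form a basis of $\Z^d$. They are the rows of a matrix $U_{\mathbf a}\in\Gamma$
that begins with $e_1,\dots,e_s$ and has $|U_{\mathbf a}|\le dN$. For
$A\in G_0$, the matrix $U_{\mathbf a}A$ also begins with $e_1,\dots,e_s$ and
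lies in $\Gamma_{L'}$, where $L'=d^2NL$.

Remove from $G_0$ every $A$ with $h_j(U_{\mathbf a}A)\le\eta L'$ for some
$\mathbf a$ and some $s<j<d$. There are at most $n^C$ tuples, so by
Lemma~\ref{count}(b) at most $\eta n^CL^{\nu(s,d)}$ matrices are removed. If
$1/\eta$ is a large enough power of $n$, the remaining set $G$ contains at
least half of $G_0$.

The equations $a_jA=b_j$ determine the matrix $K$ of the first $r=s+t$ rows of
$U_{\mathbf a}A$. If $r=d$, they determine $A$, and (b) follows. If $r<d$ and
they have a solution in $G$, then $H(K)\ge(\eta L')^t$. By
Lemma~\ref{count}(a), the number of solutions is at most
$n^CL^{(d-1)(d-r)-t}=n^CL^{\nu(s,d)-dt}$.
\end{proof}

\section{Curved dispersion matrix}\label{sec:cd}

Let $\rho\in(0,1]$ be the ratio of the radii of the curved torus. The square of
an angle $t\in[-\pi,\pi)$ used by \citet{BBL} equals $t(t+\rho\sin t)/4\pi^2$,
and its signed root is
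\[
\zeta(t)=\frac{\operatorname{sgn}(t)}{2\pi}\sqrt{t(t+\rho\sin t)}.
\]
Extend $\zeta$ periodically and apply it to each coordinate. If the coordinates
of $Y$ have mean directions $\mu$, their curved dispersion matrix is
\[
\Scd(Y)=\E\big[\zeta(Y-\mu)\,\zeta(Y-\mu)^\top\big].
\]
Its sample version $\widehat\Sigma_{\mathrm{cd}}$ uses the empirical
distribution. As $\zeta$ is strictly increasing on $[-\pi,\pi)$, Fubini's
theorem shows that $\Scd(Y)$ is positive definite when $Y$ has a density.

\subsection{Exact invariance}

The entries of $\Scd$ are bounded, so it cannot transform as a covariance
matrix does. For samples, no other definition does better. Part (b) below is
the classical ergodicity argument for group automorphisms \citep{Hal}. For
$x\in(\T^d)^n$ write $Ax=(Ax_1,\dots,Ax_n)$.

\begin{lem}\label{nogo}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] A measurable symmetric-matrix statistic with $S(Ax)=AS(x)A^\top$
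a.e.\ for each $A\in\Gamma$ is zero a.e.
\item[(b)] A test with $T(Ax)=T(x)$ a.e.\ for each $A\in\Gamma$ is constant
a.e.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $A$ add $l$ times coordinate $j$ to coordinate $i\ne j$. Then
$S_{ii}(Ax)=S_{ii}(x)+2lS_{ij}(x)+l^2S_{jj}(x)$. For uniform $x$, the law of
the left side does not depend on $l$. Letting $l\to\infty$ forces
$S_{ij}=S_{jj}=0$ a.e.

(b) The Fourier coefficients of $T$ are square summable and constant on the
orbits $\{(k_1A,\dots,k_nA):A\in\Gamma\}$. Every nonzero orbit is infinite.
\end{proof}

\subsection{A coordinate-free population version}

For densities, we can average over the coordinate systems in which all the
angles are well concentrated. This combines transformation--retransformation
\citep{CC} with weighted averaging over frames \citep{DLS}.

\begin{definition}\label{def:star}
For $U\in\Gamma$ with rows $U_j$, let
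\[
\lambda_f(U)=\min_j|\varphi_f(U_j)|,\qquad
\lambda_f^*=\sup_{U\in\Gamma}\lambda_f(U),\qquad
w_f(U)=\big(\lambda_f(U)-\tfrac12\lambda_f^*\big)_+ .
\]
Suppose that $\lambda_f^*>0$, that is, the mean directions exist in some
coordinate system. For $Y\sim f$, put
\[
\Sigma^*(f)=\frac{\sum_Uw_f(U)\,U^{-1}\Scd(UY)\,U^{-\top}}{\sum_Uw_f(U)}.
\]
\end{definition}

\begin{lem}\label{pop}
The matrix $\Sigma^*(f)$ is positive definite and is unchanged by shifts of
$f$. Moreover, $A\Sigma^*(f\circ A)A^\top=\Sigma^*(f)$ for every $A\in\Gamma$.
\end{lem}

\begin{proof}
The sums are finite by the Riemann--Lebesgue lemma, and every matrix being
averaged is positive definite. Shifts change neither $|\varphi_f|$ nor $\Scd$.
Finally, $X=A^{-1}Y$ has density $f\circ A$, and we have
$w_{f\circ A}(UA)=w_f(U)$ and $(UA)X=UY$.
\end{proof}

\section{Change in mean direction of toroidal data}\label{sec:cp}

\subsection{The testing problem}

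Call a density $f$ \emph{regular} if it is bounded and
$\|f(\cdot+h)-f\|_1\le C|h|^\beta$ for some $\beta\in(0,1]$. The von Mises sine
and cosine models and the wrapped normal model are regular. Fix regular
densities $f,g$ and $u\in(0,1)$, and let $k^*=\lfloor un\rfloor$. Put $f_i=f$
for $i\le k^*$ and $f_i=g$ for $i>k^*$. Let $Y_i\sim f_i$ be independent, and
let $P_A$ be the law of the observations $X_i=A^{-1}Y_i$, $1\le i\le n$. We
test
\begin{align*}
H_0&:\ X_1,\dots,X_n\text{ are i.i.d.\ from an arbitrary distribution},\\
H_1&:\ (X_1,\dots,X_n)\sim P_A\text{ for some }A\in\Gamma_{L_n},
\text{ with }f\ne g.
\end{align*}
A change in mean direction is the case $g=f(\cdot-\delta)$. The shift $\delta$
is \emph{generic} if $a\delta\ne0$ modulo $2\pi$ for every $a\ne0$. Almost
every shift is generic. For estimating dispersion we take $g=f$.

\begin{definition}
The information in a lattice is
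\[
D(\Lambda)=u\int f_\Lambda\log f_\Lambda+(1-u)\int g_\Lambda\log g_\Lambda .
\]
It increases with $\Lambda$, by Jensen's inequality. Put $\gamma(\Z^d)=0$, and
for other lattices put
\[
\gamma(\Lambda_0)=\sup_{\Lambda\supsetneq\Lambda_0}
\frac{D(\Lambda)-D(\Lambda_0)}{\nu(\rk\Lambda_0,\rk\Lambda)}.
\]
Call $\Lambda$ \emph{blind} if $f_\Lambda=g_\Lambda$. The two thresholds are
\begin{equation}\label{consts}
\ccp=\inf_{\Lambda\text{ blind}}\gamma(\Lambda),\qquad
\cds=\inf_{\Lambda\ne\Z^d}\frac{D(\Z^d)-D(\Lambda)}{(d-1)(d-\rk\Lambda)}.
\end{equation}
\end{definition}

\subsection{The procedure}

Let $m=\lfloor n^{1/3}\rfloor$. Hold out $Z_l=X_{\lfloor ln/m\rfloor}$,
$1\le l\le m$, and let $\mathcal T$ be the set of the remaining (training)
indices. For each $r\le d$, fix an enumeration of the strictly positive
densities on $\T^r$ that are trigonometric polynomials with rational
coefficients. Let $\mathcal P_{r,n}$ consist of the first $n$ of them.
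Algorithm~\ref{alg} turns the training sample into a list $\K$ of at most
$n^{C(d)}$ frequencies. Ties are broken by a fixed rule, and empty
maximizations are skipped.

\begin{algorithm}[ht]
\caption{Learning a list of frequencies}\label{alg}
\begin{algorithmic}[1]
\State $\K\gets\{0\}$
\For{round $=1,\dots,d$}
\State $\mathcal B\gets$ all primitive $s\times d$ matrices, $0\le s<d$, with
rows in $\K$
\For{$K_0\in\mathcal B$, $\ \rk K_0<r\le d$, $\ p,q\in\mathcal P_{r,n}$,
$\ 1\le j\le n$, $\ 1\le\ell\le n^2$}
\State Among primitive $r\times d$ matrices $K$ that begin with $K_0$ and have
$|K|\le e^\ell$, let $\widehat K$ maximize
$\prod_{i\in\mathcal T,\,i\le j}p(KX_i)\prod_{i\in\mathcal T,\,i>j}q(KX_i)$
\State Add $b\widehat K$ to $\K$ for every $b\in\Z^r$ with $|b|\le n$
\EndFor
\EndFor
\State \Return $\K$
\end{algorithmic}
\end{algorithm}

On the held-out sample, form the CUSUM processes and the test statistic
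\[
\mathcal U_k(j)=\frac1m\Big(\sum_{l\le j}e^{\ii kZ_l}
-\frac jm\sum_{l\le m}e^{\ii kZ_l}\Big),\qquad
\mathcal M_n^*=\max_{k\in\K,\ 1\le j\le m}|\mathcal U_k(j)|.
\]
At level $\alpha\in(0,1)$, we reject $H_0$ when
\begin{equation}\label{test}
\mathcal M_n^*>2\sqrt{m^{-1}\log(4m\,\#\K/\alpha)},
\end{equation}
and we estimate $u$ by $\widehat u=\widehat j/m$, where $\widehat j$ attains
the maximum.

To estimate dispersion, put $\widehat\varphi(k)=m^{-1}\sum_le^{\ii kZ_l}$ for
$k\in\K$ and $\widehat\varphi(k)=0$ otherwise. Define $\widehat w$ and
$\widehat\Sigma^*$ as in Definition~\ref{def:star}, using $\widehat\varphi$ and
$\widehat\Sigma_{\mathrm{cd}}(UZ_1,\dots,UZ_m)$. If all the weights vanish, set
$\widehat\Sigma^*=I$.

\section{Theoretical guarantees}\label{sec:th}

\subsection{What can be learned}

\begin{lem}\label{cusum}
Let $\K$ be any nonempty list of at most $n^C$ frequencies determined by the
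training sample.
\begin{enumerate}
\item[(a)] The test \eqref{test} has level at most $\alpha$ under $H_0$ for
every $n$.
\item[(b)] Let
$\Delta=\max_{k\in\K}|\varphi_f(kA^{-1})-\varphi_g(kA^{-1})|$, and fix
$\Delta_0,\varepsilon>0$. Consider the event that $\Delta\ge\Delta_0$ but the
test accepts or $|\widehat u-u|>\varepsilon$. Its $P_A$-probability tends to
zero, uniformly in $A\in\Gamma$ and $\alpha\ge1/n$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the training sample. Each $\mathcal U_k(j)$ is a sum of $m$
independent terms of modulus at most $1/m$. Hoeffding's inequality for the real
and imaginary parts gives
\[
P\Big(\max_{k,j}|\mathcal U_k(j)-\E\,\mathcal U_k(j)|>t\Big)
\le4m\,\#\K\,e^{-mt^2/4}.
\]
Under $H_0$ the expectations vanish, which proves (a). Under $P_A$, let $j^*$
be the number of held-out indices up to $k^*$, so that $j^*/m\to u$. Then
\[
\max_{k\in\K}|\E\,\mathcal U_k(j)|
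=\Delta\,\frac{\min(j,j^*)}m\Big(1-\frac{\max(j,j^*)}m\Big).
\]
The deviations and the critical value are $O_p(\sqrt{(\log n)/m})=o_p(1)$, and
(b) follows.
\end{proof}

\begin{lem}\label{learn}
Let $c>0$. There is a finite family $\mathcal F$ of lattices, each with
$\gamma(\Lambda)\le c$, such that for every $R$ the output of
Algorithm~\ref{alg} satisfies
\[
\inf_{A\in\Gamma,\ |A|\le e^{cn}}P_A\Big(\{aA:a\in\Lambda,\ |a|\le R\}\subset\K
\text{ for some }\Lambda\in\mathcal F\Big)\to1 .
\]
\end{lem}

\begin{proof}
Let the rows of $M_0$ be a basis of a lattice $\Lambda_0$ of rank $s$ with
$\gamma(\Lambda_0)>c$. We show that a round started from $K_0=M_0A$ finds one
more dimension.

\emph{Step 1: choice of the parameters.} Choose $\Lambda\supsetneq\Lambda_0$ of
rank $r$ and $\varepsilon>0$ with
$D(\Lambda)-D(\Lambda_0)>c\nu+4\varepsilon$, where $\nu=\nu(s,r)$. Extend $M_0$
to a basis $M^*$ of $\Lambda$. There are $p,q$ in the enumeration with
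\begin{equation}\label{pq}
u\,\E_f\log p(M^*Y)+(1-u)\,\E_g\log q(M^*Y)>D(\Lambda)-\varepsilon .
\end{equation}
Indeed, let $h$ be the bounded density of $M^*Y$. Replacing $\log h$ by
$\log((1-\eta)h+\eta)$ lowers $\int h\log h$ by at most $-\log(1-\eta)$. The
logarithm is Lipschitz on $[\eta,\infty)$, so we may then pass to a Fej\'er
mean and round its coefficients, with arbitrarily small loss.

Take $j=k^*$ and $\ell=\lceil cn+\log(d|M^*|)\rceil$. For large $n$ the
algorithm tries these parameters, and $M^*A$ is feasible. There are at most
$n^Ce^{cn\nu}$ feasible matrices. This is immediate for $r<d$, and is
Lemma~\ref{count}(a) for $r=d$. Write each of them as $K=MA$. Then $M$ is
primitive, begins with $M_0$, and satisfies $KX_i=MY_i$.

Let $p^0,q^0$ be the marginals of $p,q$ on the first $s$ coordinates. Put
$\psi_i=p/p^0$ for $i\le k^*$ and $\psi_i=q/q^0$ for $i>k^*$. Up to a factor
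that does not depend on $M$, the objective is
\[
W(M)=\prod_{i\in\mathcal T}\psi_i(MY_i).
\]
By Gibbs' inequality,
$u\E_f\log p^0(M_0Y)+(1-u)\E_g\log q^0(M_0Y)\le D(\Lambda_0)$. So \eqref{pq}
and the law of large numbers give $W(M^*)\ge e^{n(c\nu+3\varepsilon)}$ with
probability tending to one. This event does not involve $A$.

\emph{Step 2: the maximizer satisfies a short relation.} Write
$b=(b',b'')\in\Z^s\times\Z^{r-s}$. The smooth function $\psi_i$ integrates to
one over its last $r-s$ variables. Its Fourier series therefore gives
\[
\E\,\psi_i(MY_i)=1+\sum_{b:\,b''\ne0}\widehat\psi_i(b)\,\varphi_{f_i}(bM).
\]
The coefficients $\widehat\psi_i$ are absolutely summable, and
$\varphi_{f_i}(a)\to0$ as $|a|\to\infty$. Hence there is a constant $R_0$ such
that the expectation is at most $1+\varepsilon$ unless
\begin{equation}\label{res}
|b|\le R_0\ \text{ and }\ |bM|\le R_0\quad\text{for some $b$ with }b''\ne0 .
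\end{equation}
By Markov's inequality, the probability that some feasible $M$ fails
\eqref{res} and has $W(M)\ge e^{n(c\nu+3\varepsilon)}$ is at most
$n^Ce^{-2\varepsilon n}$. So $\widehat M=\widehat KA^{-1}$ satisfies
\eqref{res} with probability tending to one, uniformly in $A$.

\emph{Step 3: a new row.} For $b$ as in \eqref{res}, put
$b^\circ=(0,b''/\gcd b'')$ and $a=b^\circ\widehat M$. Then
$|a|\le R_0+sR_0|M_0|$. Let $M_1$ be $M_0$ with the row $a$ appended. It is
primitive, because $\widehat M$ is primitive and $e_1,\dots,e_s,b^\circ$ extend
to a basis of $\Z^r$. It belongs to a finite set that does not depend on $n$ or
$A$. Every bounded integer combination of the rows of $M_1A$ is a bounded
integer combination of the rows of $\widehat K$, so it enters $\K$ for large
$n$.

\emph{Step 4: iteration.} Start from the empty matrix. Give each $M_0$ with
$\gamma(\Lambda_0)>c$ the finitely many children $M_1$ of Step~3. The result is
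a finite tree of depth at most $d$. Let $\mathcal F$ consist of the lattices at
its leaves. With probability tending to one, the conclusion of Step~2 holds at
all the inner nodes at once. The $d$ rounds then follow a path from the root to
a leaf.
\end{proof}

\subsection{What stays hidden}

Put $F(y)=\prod_if_i(y_i)$, so that $P_A$ has density $F\circ A$. For a
function $\Psi$ on $(\T^d)^n$, let $\Psi_\Lambda$ be its average over
translations by $(\Lambda^\perp)^n$. Thus
$F_\Lambda(y)=\prod_i(f_i)_\Lambda(y_i)$.

Let $J$ be convolution with the Fej\'er kernel of degree $N$ in every variable.
Regularity gives $\|Jf-f\|_1\le CN^{-\beta/2}$, and likewise for $g$. We fix
$N$, a power of $n$, so that
\begin{equation}\label{fejer}
\|Jf-f\|_1\le n^{-3},\qquad\|Jg-g\|_1\le n^{-3},\qquad
\text{and hence}\quad\|JF-F\|_1\le n^{-2}.
\end{equation}
Fix $\Lambda_0$ of rank $s<d$, let $\log L\asymp n$, and take $G$ from
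Lemma~\ref{spread}. Let $\mathcal L$ be the set of lattices
$\Lambda\supsetneq\Lambda_0$ spanned over $\mathbb Q$ by $\Lambda_0$ and by
integer vectors $a$ with $|a|\le N$. Then $\#\mathcal L\le n^C$. In the next
two lemmas, $G'$ is any subset of $G$ with $\#G'\ge\#G/(2n)$, and $\E_{G'}$ is
the average over $A\in G'$. The bounds are uniform in $G'$.

\begin{lem}\label{avg}
For every $\Psi\in L^2((\T^d)^n)$,
\[
\big\|\E_{G'}(J\Psi)\circ A-J\Psi_{\Lambda_0}\big\|_2^2
\le n^C\max_{\Lambda\in\mathcal L}L^{-\nu(s,\rk\Lambda)}\|\Psi_\Lambda\|_2^2 .
\]
\end{lem}

\begin{proof}
Sort the Fourier modes $(k_1,\dots,k_n)$ of $J\Psi$ by the least lattice that
contains $\Lambda_0$ and all the $k_i$. This gives
\[
J\Psi=J\Psi_{\Lambda_0}+\sum_{\Lambda\in\mathcal L}\Psi^\Lambda,
\qquad\|\Psi^\Lambda\|_2\le\|\Psi_\Lambda\|_2 .
\]
The first term is invariant under every $A\in G$.

Fix $\Lambda\in\mathcal L$ of rank $s+t$. If $\Psi^\Lambda\circ A$ and
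$\Psi^\Lambda\circ A'$ are not orthogonal, they share a mode. Selecting $t$ of
its components, we find vectors with $|a_j|,|a_j'|\le N$ such that
$a_jA=a_j'A'$ for $1\le j\le t$ and the $a_j$ are independent modulo
$\Lambda_0$. There are at most $n^C$ choices of these vectors. For independent
uniform $A,A'\in G'$, Lemma~\ref{spread}(b) therefore bounds the probability of
non-orthogonality by $n^CL^{-\nu(s,s+t)}$. By the Cauchy--Schwarz inequality,
\[
\|\E_{G'}\Psi^\Lambda\circ A\|_2^2\le n^CL^{-\nu(s,s+t)}\|\Psi^\Lambda\|_2^2 .
\]
The triangle inequality over $\mathcal L$ finishes the proof.
\end{proof}

\begin{lem}\label{hide}
If $L=e^{cn}$ with $c>\gamma(\Lambda_0)$, then
$\|\E_{G'}F\circ A-F_{\Lambda_0}\|_1\to0$.
\end{lem}

\begin{proof}
Put $3\varepsilon=c-\gamma(\Lambda_0)$. Since $\nu\ge1$, every
$\Lambda\in\mathcal L$ satisfies
\begin{equation}\label{gap}
D(\Lambda)-D(\Lambda_0)-c\,\nu(s,\rk\Lambda)\le-3\varepsilon .
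\end{equation}
Define
\[
\mathcal E=\{F_\Lambda\le e^{n(D(\Lambda)+\varepsilon)}
\text{ for all }\Lambda\in\mathcal L\},\qquad
B=\{F_{\Lambda_0}\ge e^{n(D(\Lambda_0)-\varepsilon)}\}.
\]
The variable $\log F_\Lambda(Y)$ has mean $nD(\Lambda)+O(1)$. Its independent
summands are bounded above, uniformly in $\Lambda$. Their second moments are
also uniformly bounded, because $x\log^2x$ is bounded on bounded intervals. The
one-sided Bernstein inequality and a union bound give $P_I(\mathcal E^c)\to0$.
Chebyshev's inequality gives $P_I(B^c)\to0$.

Let $\Psi=F1_{\mathcal E}$. For $\Lambda\in\mathcal L$, the set
$\{F_\Lambda\le e^{n(D(\Lambda)+\varepsilon)}\}$ is invariant under
$(\Lambda^\perp)^n$. So $\Psi_\Lambda$ vanishes off this set and is at most
$F_\Lambda$ on it. Hence
$\|\Psi_\Lambda\|_2^2\le e^{n(D(\Lambda)+\varepsilon)}$. The uniform measure of
$B$ is at most $e^{-n(D(\Lambda_0)-\varepsilon)}$. The Cauchy--Schwarz
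inequality, Lemma~\ref{avg} and \eqref{gap} now give
\[
\int_B\big|\E_{G'}(J\Psi)\circ A-J\Psi_{\Lambda_0}\big|
\le n^Ce^{-\varepsilon n/2}.
\]
We have $\|J\Psi-F\|_1\le P_I(\mathcal E^c)+n^{-2}\to0$, and both averaging
operations contract $L^1$. Therefore
$\int_B|\E_{G'}F\circ A-F_{\Lambda_0}|\to0$. Finally, $B$ is invariant under
$G$ and under $(\Lambda_0^\perp)^n$, so both densities give $B^c$ the mass
$P_I(B^c)$.
\end{proof}

\subsection{The two thresholds}

\begin{thm}[Changepoint detection]\label{thm:cp}
Let $f\ne g$ be regular. Then $\ccp>0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\limsup n^{-1}\log L_n<\ccp$, the power of the level-$\alpha$
test \eqref{test} tends to one and $\widehat u\to u$ in probability, both
uniformly over $A\in\Gamma_{L_n}$.
\item[(b)] If $\liminf n^{-1}\log L_n>\ccp$, every sequence of level-$\alpha$
tests $T_n$, even one that uses $f,g,u$ and $L_n$, satisfies
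\[
\limsup_n\ \inf_{A\in\Gamma_{L_n}}\E_AT_n\le\alpha .
\]
When $g=f(\cdot-\delta)$, this remains true if the level is required only under
i.i.d.\ sampling from $f\circ A$, $A\in\Gamma_{L_n}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Lambda$ be blind, with $h=f_\Lambda=g_\Lambda$. Pinsker's inequality for
the Kullback--Leibler divergence gives
\[
D(\Z^d)-D(\Lambda)=u\,\mathrm{KL}(f\|h)+(1-u)\,\mathrm{KL}(g\|h)
\ge\tfrac12u(1-u)\|f-g\|_1^2 .
\]
So $\ccp>0$.

(a) Apply Lemma~\ref{learn} with $c$ strictly between the upper limit and
$\ccp$. No $\Lambda\in\mathcal F$ is blind, so each contains a frequency
$a_\Lambda$ with $\varphi_f(a_\Lambda)\ne\varphi_g(a_\Lambda)$. With
probability tending to one, $\K$ contains one of the finitely many vectors
$a_\Lambda A$. Now apply Lemma~\ref{cusum}.

(b) Choose a blind $\Lambda_0$ and $c$ with
$\gamma(\Lambda_0)<c<\liminf n^{-1}\log L_n$. Then $\Lambda_0\ne\Z^d$, and
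$F_{\Lambda_0}$ is the density of an i.i.d.\ sample. By Lemma~\ref{hide}, the
power averaged over $G$ is at most $\int T_nF_{\Lambda_0}+o(1)\le\alpha+o(1)$.

For a shift, the pairs $(f,g)$ and $(f,f)$ have the same function $D$ and the
same $F_{\Lambda_0}$. Lemma~\ref{hide} for $(f,f)$ then shows that the weaker
level condition already implies $\int T_nF_{\Lambda_0}\le\alpha+o(1)$.
\end{proof}

\begin{thm}[Dispersion estimation]\label{thm:disp}
Let $g=f$ be regular, with $\lambda_f^*>0$. Then $\cds>0$, and the following
hold.
\begin{enumerate}
\item[(a)] If $\limsup n^{-1}\log L_n<\cds$, then
$A\widehat\Sigma^*A^\top\to\Sigma^*(f)$ in $P_A$-probability, uniformly over
$A\in\Gamma_{L_n}$.
\item[(b)] If $\liminf n^{-1}\log L_n>\cds$, then for all symmetric-matrix
statistics $S_n$ and every constant $C_0\ge1$,
\[
\inf_{A\in\Gamma_{L_n}}
P_A\big(C_0^{-1}I\preceq AS_nA^\top\preceq C_0I\big)\to0 .
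\]
\end{enumerate}
\end{thm}

By Lemma~\ref{pop}, part (a) says that the Mahalanobis form of
$\Sigma^*(f\circ A)$ is estimated with vanishing relative error. Part (b) says
that no positive definite equivariant dispersion matrix, however it is defined,
can be estimated even within a constant factor.

\begin{proof}
A lattice $\Lambda\ne\Z^d$ omits a row of each $U\in\Gamma$. Hence
$\|f-f_\Lambda\|_1\ge\lambda_f^*$, and Pinsker's inequality gives $\cds>0$.

We next show that
\begin{equation}\label{same}
\cds=\inf_{\Lambda\ne\Z^d}\gamma(\Lambda).
\end{equation}
The inequality $\le$ is clear. Given $c>\cds$, choose $\Lambda_0$ of the
largest rank $s<d$ such that $D(\Z^d)-D(\Lambda_0)<c(d-1)(d-s)$. Every
$\Lambda\supsetneq\Lambda_0$ of rank $r$ has
$D(\Z^d)-D(\Lambda)\ge c(d-1)(d-r)$. Subtracting gives
$D(\Lambda)-D(\Lambda_0)<c(d-1)(r-s)\le c\,\nu(s,r)$. So
$\gamma(\Lambda_0)\le c$, which proves \eqref{same}.

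(a) Take $c$ strictly between the upper limit and $\cds$. By \eqref{same},
Lemma~\ref{learn} holds with $\mathcal F=\{\Z^d\}$. Use Hoeffding's inequality
for frequencies in $\K$ and the Riemann--Lebesgue lemma for the others. This
gives
\[
\sup_{a\in\Z^d}|\widehat\varphi(aA)-\varphi_f(a)|\to0
\]
in probability, uniformly in $A$. Hence $\sup_U|\widehat w(UA)-w_f(U)|\to0$.
Also, with probability tending to one, $\widehat w(UA)=0$ outside the finite
set $\{U:\lambda_f(U)\ge\lambda_f^*/4\}$.

For $U$ in this set, the points $UAZ_l$ are an i.i.d.\ sample from the law of
$UY$, whatever $A$ is. Their sample mean directions converge. The function
$\zeta$ is bounded, and it is continuous except at one point, which has
probability zero. By bounded convergence and the law of large numbers,
$\widehat\Sigma_{\mathrm{cd}}(UAZ_1,\dots,UAZ_m)\to\Scd(UY)$ in probability.
Since $A(UA)^{-1}=U^{-1}$, the claim follows.

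(b) By \eqref{same}, choose $\Lambda_0\ne\Z^d$ and $c$ with
$\gamma(\Lambda_0)<c<\liminf n^{-1}\log L_n$. Let $\mathcal E_A$ be the event
in the statement. If $\mathcal E_A$ and $\mathcal E_{A'}$ both occur, then
$M=A'A^{-1}$ satisfies $C_0^{-1}MM^\top\preceq A'S_nA'^\top\preceq C_0I$, so
$|M|\le C_0$. Thus at most $\#\Gamma_{C_0}$ of these events occur at once.

Split $G$ into $n$ parts, each of size at least $\#G/(2n)$. For some part $G'$,
the event $\bigcup_{A\in G'}\mathcal E_A$ has probability at most
$\#\Gamma_{C_0}/n$ under $F_{\Lambda_0}$. By Lemma~\ref{hide},
$\E_{G'}P_A(\mathcal E_A)\to0$.
\end{proof}

\subsection{The critical window for bivariate data}

\begin{thm}[Optimal power]\label{thm:win}
Let $d=2$, let $f$ be regular, and let $g=f(\cdot-\delta)$ with $\delta$
generic. Let $\log f(Y)$ have mean $D$ and variance $\sigma^2>0$ for $Y\sim f$.
If
\[
2\log L_n=nD+t\sigma\sqrt n+o(\sqrt n),
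\]
then, with the supremum taken over all randomized tests of level $\alpha$,
\[
\sup_T\ \inf_{A\in\Gamma_{L_n}}\E_AT\longrightarrow
\alpha+(1-\alpha)\Phi(-t),
\]
where $\Phi$ is the standard normal distribution function.
\end{thm}

\begin{proof}
Write $L=L_n$. We have $D>0$, since $f$ is not uniform.

\emph{Upper bound.} Take $\Lambda_0=\{0\}$,
$\mathcal E=\{F\le L^2e^{-n^{1/3}}\}$ and $\Psi=F1_{\mathcal E}$. The central
limit theorem gives $P_I(\mathcal E)\to\Phi(t)$. For every $\Lambda$ we have
$\|\Psi_\Lambda\|_2^2\le L^2e^{-n^{1/3}}$, and $\nu(0,1)=\nu(0,2)=2$. By
Lemma~\ref{avg}, $\|\E_G(J\Psi)\circ A-P_I(\mathcal E)\|_2\to0$. Also
$\|F-J\Psi\|_1\le P_I(\mathcal E^c)+n^{-2}$. The uniform law belongs to $H_0$,
so the power averaged over $G$ is at most
$\alpha P_I(\mathcal E)+P_I(\mathcal E^c)+o(1)$. This has the stated limit.

\emph{Lower bound.} Let $\widehat A$ maximize
$\prod_{i\in\mathcal T}f_i(A'X_i)$ over $A'\in\Gamma_L$, and take
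$\K=\{b\widehat A:|b|\le n\}$. Writing $A'=MA$, the objective is
$W(M)=\prod_{i\in\mathcal T}f_i(MY_i)$. By Parseval's identity,
\[
\E W(M)\le(1+\omega(M))^n,\qquad
\omega(M)=\sum_{b\ne0}|\varphi_f(b)|\,|\varphi_f(bM)| .
\]
For every $R$ and $M$, the Cauchy--Schwarz inequality shows that the terms of
$\omega(M)$ with $|b|>R$ or $|bM|>R$ add up to at most
\begin{equation}\label{tail}
2\|f\|_2\Big(\sum_{|b|>R}|\varphi_f(b)|^2\Big)^{1/2}.
\end{equation}

Call $M$ \emph{resonant} if $bM=a$ for some nonzero $a,b$ with $|a|,|b|\le N$.
If $M$ is not resonant, then \eqref{tail}, \eqref{fejer} and the boundedness of
$f$ give $\omega(M)\le2\|f\|_2\|f-Jf\|_2\le Cn^{-3/2}$. So $\E W(M)\le C$. By
Lemma~\ref{count}(a), there are at most $n^CL^2$ feasible matrices.

At most $n^CL$ of them are resonant. Indeed, we may take $b$ primitive and make
it the first row of some $U\in\Gamma_{2N}$. Then $UMA\in\Gamma_{4NL}$ has first
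row $aA$, and Lemma~\ref{count}(a) applies for each of the at most $n^C$ pairs
$(a,b)$. Since $e^{nD/4}\le L$, we conclude that
\[
\sum_{M\text{ feasible}:\ \omega(M)\le D/4}\E W(M)\le n^{C_1}L^2
\]
for a constant $C_1$. With probability at least $1-1/n$, none of these matrices
has $W(M)>n^{C_1+1}L^2$. On the other hand, $m=o(\sqrt n)$, so
$P(W(I)>n^{C_1+1}L^2)\to\Phi(-t)$. Therefore $\widehat M=\widehat AA^{-1}$ has
$\omega(\widehat M)>D/4$ with probability at least $\Phi(-t)-o(1)$, uniformly
in $A$.

Fix $R$ such that \eqref{tail} is at most $D/4$. On this event there is
$b\ne0$ such that $a=b\widehat M$ satisfies $|a|,|b|\le R$ and
$\varphi_f(a)\ne0$. Then $aA=b\widehat A\in\K$, and
$\varphi_g(a)=e^{\ii a\delta}\varphi_f(a)\ne\varphi_f(a)$. There are finitely
many such $a$. By Lemma~\ref{cusum}, the test \eqref{test} at level $1/n$ has
power at least $\Phi(-t)-o(1)$. Whenever it accepts, reject with probability
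$\alpha-1/n$. The resulting test has level $\alpha$ and the required power.
\end{proof}

\section{Thresholds for toroidal distributions}\label{sec:ex}

\begin{cor}\label{cor:gen}
Let $g=f(\cdot-\delta)\ne f$, so that
$D(\Lambda)=\int f_\Lambda\log f_\Lambda$.
\begin{enumerate}
\item[(a)] If $\delta$ is generic, then $\ccp=\gamma(\{0\})$. This value
depends neither on $\delta$ nor on $u$.
\item[(b)] Let $d=2$ and $D=\int f\log f$, and put $D_a=D(\Z a)$ for primitive
$a$. Then
\[
\cds=\min\Big\{\frac D2,\ \inf_a(D-D_a)\Big\},\qquad
\ccp=\min\Big\{\frac D2,\ \inf_{a:\ \Z a\text{ blind}}(D-D_a)\Big\}.
\]
For generic $\delta$, $\ccp=D/2$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The lattice $\{0\}$ is blind. On any blind $\Lambda_0$, the function
$\varphi_f$ vanishes away from the origin, so $D(\Lambda_0)=0$. Given $\Lambda$
with $D(\Lambda)>0$, let $\Lambda'$ be the least lattice containing $\Lambda$
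and $\Lambda_0$. Then $\Lambda'\supsetneq\Lambda_0$,
$D(\Lambda')\ge D(\Lambda)$ and
$\nu(\rk\Lambda_0,\rk\Lambda')\le\nu(0,\rk\Lambda)$. Hence
$\gamma(\Lambda_0)\ge\gamma(\{0\})$.

(b) By \eqref{nu}, $\gamma(\{0\})=D/2$ and $\gamma(\Z a)=D-D_a$.
\end{proof}

\textbf{The von Mises sine model:} Take the dependence parameter $\kappa_3=0$
and concentrations $\kappa_1\ge\kappa_2>0$. With $I_0,I_1$ the modified Bessel
functions, put
\[
D_j=\kappa_j\frac{I_1(\kappa_j)}{I_0(\kappa_j)}-\log I_0(\kappa_j).
\]
Then $D=D_1+D_2$ and $D_1\ge D_2$. If $a_2\ne0$, the angle $aY$ is obtained
from the second coordinate by a Markov kernel that preserves the uniform law,
so $D_a\le D_2$. The only other lattice of rank one is $\Z(1,0)$. It has
information $D_1$, and it is blind exactly when $\delta_1=0$.
Corollary~\ref{cor:gen} gives Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
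Task & Threshold for $n^{-1}\log L$ & $\kappa_1=4,\ \kappa_2=2$\\
\hline
Estimate the dispersion matrix & $D_2$ & $0.57$\\
Detect a shift with $\delta_1=0$ & $D_2$ & $0.57$\\
Detect a shift with $\delta_1\ne0$ & $(D_1+D_2)/2$ & $0.80$\\
\hline
\end{tabular}
\caption{Thresholds for two independent von Mises angles.}\label{tab}
\end{table}

Between the two values, an arbitrarily small fixed shift of the first angle is
detected in every coordinate system. Yet there are coordinate systems in which
a given test misses a reversal of the second angle, and no dispersion matrix
can be estimated uniformly.

\section{Conclusion}\label{sec:con}

On the torus, the invariance that motivates the Mahalanobis distance is never
exact for a sample. Obtaining it for all coordinate systems with entries up to
$L$ takes $(1+o(1))\log L/\cds$ observations for a dispersion matrix and
$(1+o(1))\log L/\ccp$ for a changepoint test. Both constants are determined by
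the entropies of the integer combinations of the angles.

These are statistical limits. Algorithm~\ref{alg} uses exhaustive search, and
we do not know how large $L$ can be for a procedure that runs in polynomial
time. The test in Theorem~\ref{thm:win} uses $f$, $\delta$ and $u$, and whether
the same profile can be reached without them remains open.

\end{document}
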